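# Finite convergence of extragradient-type methods without the weak sharp condition is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Extragradient-type methods converge finitely on monotone variational inequalities with a weakly sharp solution set. We ask which condition is necessary as well as sufficient. For the extragradient method on a polyhedron, with an operator that is constant on the solution set, the answer is weak sharpness itself. In general no algorithmically checkable condition exists. We fix one monotone linear operator of rank four and attach to every Turing machine a rational polyhedral cone, whose dimension depends on the machine. For all step sizes below an absolute constant, the extragradient, Forward–Backward–Forward, Popov, projection and proximal point methods converge finitely from every feasible starting point if and only if the machine halts from every configuration. The construction tolerates variable small steps with divergent sum, and small relative errors in the point where the operator is evaluated.

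**Keywords** Variational inequality · Extragradient method · Weak sharpness · Finite convergence · Undecidability

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 03D35

## 1 Introduction

Projection methods for a monotone variational inequality (VI) usually reach a solution only in the limit. On some problems they reach one after finitely many iterations, and it is natural to ask which problems these are.

The methods we have in mind are the extragradient method of Korpelevich (1976), the Forward–Backward–Forward (FBF) method of Tseng (2000) and the method of Popov (1980). For a linear operator, each of them takes a projected step along the value of the operator at a point near the current one.

The standard sufficient condition for finite convergence is weak sharpness, developed by Burke and Ferris (1993) for minimization and by Marcotte and Zhu (1998) for VIs. Al-Homidan et al. (2017) used it to bound the number of proximal point and gradient projection iterations. Trinh et al. (2022) did so for the three methods above. Azizian et al. (2022) showed, under a second-order condition, that convergence is finite along the sharp directions of a linearly constrained problem. These results give sufficient conditions.

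This paper studies the converse on polyhedra. An elementary argument shows that weak sharpness is necessary for the extragradient method if the operator is constant on the solution set (Theorem 3.1). Our main result, Theorem 5.1, shows that without this hypothesis the problems with finite convergence cannot be recognized by any algorithm. This is so even for one fixed linear operator, padded with zeros, and for solution sets that are sharp at every point but one. We deduce that the number of extragradient iterations has no computable bound. We also obtain a single VI on which finite convergence from a given starting point is undecidable.

Undecidable stability problems are known for piecewise affine systems (Blondel et al. 2001) and for linear model predictive control (Löfberg 2026). Like Blondel et al., we start from the theorem of Hooper (1966). In those works one designs the map to be iterated. Our construction depends on neither the method nor its step sizes, so one family of problems serves all the methods at once. The computation is carried out by the projections, through a mechanism whose outcome does not depend on its speed. This is the rate independence familiar from the sweeping process of Moreau (1977). We know of no earlier published undecidability result for finite convergence of these methods.

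The undecidability results assume exact projections and steps below an absolute constant, which we do not estimate. They do not cover the subgradient extragradient variants.

Section 2 collects preliminaries and Sect. 3 proves the necessity theorem. Section 4 builds a polytope that simulates a machine, and Sect. 5 turns it into a VI. Section 6 treats the individual methods and Sect. 7 gives an example.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a Euclidean space, and let $F$ be monotone and $L$-Lipschitz continuous. The problem VI$(C,F)$ asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.$$
Its solution set $C^*$ is assumed nonempty. We write $T_C$ and $N_C$ for tangent and normal cones and $x_+$ for the componentwise positive part. The set $C^*$ is *weakly sharp* if there is $\alpha>0$ such that, for all $x^*\in C^*$,
$$\langle F(x^*),v\rangle\ge\alpha\|v\|\quad\text{for all }v\in T_C(x^*)\cap N_{C^*}(x^*).\tag{1}$$
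A sequence *converges finitely* if it lies in $C^*$ from some index on.

We use the following properties of the projection $P_C$ freely.

- It is nonexpansive, and $x-P_C(x)\in N_C(P_C(x))$. If $C$ is a cone, this vector is orthogonal to $P_C(x)$.
- If $C\subset C'$ and $P_{C'}(x)\in C$, then $P_C(x)=P_{C'}(x)$.
- If $(u^+,v^+)=P_C(u,v)$, then $v^+$ is the projection of $v$ onto the slice $\{v':(u^+,v')\in C\}$.

The extragradient method starts from $x_0\in C$ and sets
$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda F(y_n)).\tag{2}$$

**Theorem 2.1** (Trinh et al. 2022, Lemma 3.1 and Theorem 3.1) *Let $0<\lambda<1/L$ in (2). Then $\|x_n-x^*\|$ is nonincreasing for every $x^*\in C^*$. If $C^*$ is weakly sharp, then $\{x_n\}$ converges finitely.*

A Turing machine is *mortal* if it halts from every configuration, arbitrary infinite tapes included. Part (a) below is due to Hooper (1966). Part (b) is the standard planar simulation of Turing machines (Koiran et al. 1994; Kari 2016).

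**Theorem 2.2** *(a) Mortality of Turing machines is undecidable.*

*(b) From a machine one can compute disjoint closed unit squares $U_j\subset\mathbb R^2$ with integer corners, and a map $f$ on their finite union $U$ that equals a rational affine map $f_j$ on $U_j$, with the following properties. Some orbit of $f$ stays in $U$ forever if and only if the machine is not mortal. From an input word one can compute a rational point of $U$ whose orbit stays in $U$ forever if and only if the machine does not halt on that word.*

In (b), the two half-tapes of a $k$-symbol machine are written in base $2k$ with even digits. There is one square for each nonhalting combination of state, scanned symbol and left neighbour. We assume that the machine makes at least one move on each input.

## 3 Operators that are constant on the solution set

The proof below uses the face identification argument of Burke and Moré (1994).

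**Theorem 3.1** *Let $C$ be a polyhedron, let $F$ be monotone, $L$-Lipschitz continuous and constant on $C^*$, and let $0<\lambda<1/L$. Then (2) converges finitely for every $x_0\in C$ if and only if $C^*$ is weakly sharp.*

**Proof** Sufficiency is Theorem 2.1. Suppose that $C^*$ is not weakly sharp. Let $b$ be the value of $F$ on $C^*$, and let $\Gamma\supset C^*$ be the set of minimizers of $\langle b,\cdot\rangle$ on $C$. If $\Gamma=C^*$, the error bound of Hoffman (1952) gives $\langle b,x-x^*\rangle\ge\alpha\operatorname{dist}(x,C^*)$ on $C$, which implies (1). Hence $\Gamma\ne C^*$, and some $x^*\in C^*$ is a limit of points of $\Gamma\setminus C^*$.

Take $x_0\in\Gamma\setminus C^*$ close to $x^*$. By Theorem 2.1, all $x_n$ and $y_n$ are close to $x^*$, so the normal vectors produced by the projections in (2) are close to $-\lambda b$. There are finitely many normal cones and they are closed. Thus $-b$ belongs to $N_C(y_n)$ and $N_C(x_{n+1})$, which means that all iterates lie in $\Gamma$.

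Suppose that $x_{n+1}\in C^*$. Then $F(x_{n+1})=b$ is orthogonal to $\Gamma-\Gamma$, and the projection inequalities give
$$\|x_n-y_n\|^2\le\lambda\langle F(x_n)-F(x_{n+1}),x_n-y_n\rangle,$$
$$\|x_n-x_{n+1}\|^2\le\lambda\langle F(y_n)-F(x_{n+1}),x_n-x_{n+1}\rangle.$$
Together with nonexpansivity, these yield
$$\|x_n-x_{n+1}\|\le\lambda L\|y_n-x_{n+1}\|\le(\lambda L)^2\|x_n-y_n\|\le(\lambda L)^3\|x_n-x_{n+1}\|.$$
So $x_n=x_{n+1}$. By backward induction $x_0\in C^*$, a contradiction. □

## 4 Simulation on a polytope

We first put Theorem 2.2 in homogeneous form.

**Lemma 4.1** *From a Turing machine one can compute $W\in\mathbb Q^{d\times d}$ and a positive integer $B\ge\sum|W_{jk}|$ such that the map $\varphi(h)=(Wh)_+$ on $\mathbb R^d_+$ has the following properties.*

*(a) If the machine is mortal, every orbit of $\varphi$ reaches $0$.*

*(b) For $x\in U$, let $h_x=(1,x,0,\dots,0)$. Then $\|h_x\|_1\le B$. If the $f$-orbit of $x$ stays in $U$, then $1\le\|\varphi^k(h_x)\|_1\le B$ for all $k$. Otherwise the orbit of $h_x$ reaches $0$.*

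**Proof** After a translation, $U\subset(0,M)^2$ with $M$ an integer. For $(s,x,m)\in\mathbb R_+\times\mathbb R_+^2\times\mathbb R_+$, let $d_j$ be the $\ell_1$-distance from $x$ to $sU_j$. Let $\hat f_j$ be the linear map $sf_j(x/s)$. Put $\hat f=\min_j(\hat f_j+Kd_j)$ componentwise, with $K$ so large that $\hat f=\hat f_j$ when $x\in sU_j$. Define
$$m'=2m+\min_jd_j,\qquad s'=(s-m')_+,\qquad \Phi(s,x,m)=\bigl(s',\ \min\{Ms',\hat f_+\},\ \min\{s',m'\}\bigr).$$
Consider an orbit of $\Phi$ that never reaches $0$, so that $s>0$ throughout. If $m'>0$ at some step, the ratio $m/s$ becomes positive and then at least doubles until it equals $1$. The next $s'$ is then $0$, which is impossible. So $m'=0$ always, $s$ is constant, and $x/s$ follows an $f$-orbit in $U$. Conversely, an $f$-orbit $\{x_k\}$ in $U$ gives the $\Phi$-orbit $\{(1,x_k,0)\}$.

Using $t=t_+-(-t)_+$ and $\min\{t,t'\}=t-(t-t')_+$, write $\Phi$ as a composition of $l$ maps $h\mapsto(W_kh)_+$. Carry a copy of $s$ through every intermediate stage. Let $W$ be the block-cyclic matrix with blocks $W_k$. Then $\varphi$ moves the blocks of $h$ around the cycle independently of each other. The claims follow with any integer $B\ge(1+2M)(1+\sum|W_{jk}|)^l$. □

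We now build a polytope $\Omega$ with points $z=(c,v)$, where
$$c\in\mathbb C=\mathbb R^2,\qquad v=(\xi,g,\tau,a)\in\mathbb R^{6d}\times\mathbb R^3.$$
The *clock* $c$ circles a polygon, and each turn applies $\varphi$ to the *memory* $\xi$, up to a positive factor. The clock then waits near a corner until the *gauge* $g$, which expands along with the memory, is large enough to push it on. If the wait is too long, the *timer* $\tau$ sets off the *alarm* $a$.

**The polygon.** Fix a rational polygon $\Pi$ circumscribed about the unit circle, with consecutive tangency points $(3-4\mathrm i)/5$ and $1$. The vertex between them is $c^*=1-\mathrm i/2$. Choose the other tangency points so densely that every other vertex is within $1/4$ of its two tangency points. Define the segments
$$Z=[c^*,1],\qquad Z'=[c^*,1-\mathrm i/4].$$
A point on the edge with tangency point $e$ has the form $c=(1-\mathrm i\sigma)e$ with $|\sigma|\le1/2$. Therefore
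$$N_\Pi(c)\subset\{t(1+\mathrm i\sigma)c:\ t\ge0,\ -\tfrac12\le\sigma\le\tfrac14\}\quad\text{for }c\in\partial\Pi\setminus Z'.\tag{3}$$
We also arrange that there are five disjoint edges $E_0,\dots,E_4$, in counterclockwise order, whose tangency points $e_j$ lie in the open third quadrant. Put
$$\psi_j(c)=1-\langle e_j,c\rangle\in[0,3],\qquad\chi=-\operatorname{Im}e_0>0.$$
Fix a rational $\kappa\in(0,1/2)$ for which the caps $\Pi_j=\{c\in\Pi:\psi_j(c)\le\kappa\}$ are disjoint. They do not meet $Z$.

**The constants.** In this section the constants in $O(\cdot)$ depend only on the choices just made. Let $\eta>0$ be a rational number that is sufficiently small in terms of these choices. Put
$$\beta=\eta^3,\qquad\omega=\tfrac12-\beta,\qquad g^*=\kappa\eta/3,$$
and fix an integer $\Lambda\ge\exp(4/\beta)$ and a rational $a^*\ge1$. None of these depends on the machine. The remaining constants do:
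$$\theta=\frac{\beta^2}{6d},\qquad\theta_1=\frac{\kappa\theta^2}{2\Lambda^2d},\qquad\gamma=\frac{\theta_1}{\Lambda dB},\qquad\theta_2=\frac{\kappa\theta\gamma}{48\Lambda^2dB}.$$

**Four cones.** Split $\xi$ into blocks of sizes $d,d,4d$. Rational $LDL^\top$ factorization and the four-square theorem give $R\in\mathbb Q^{4d\times d}$ with $R^\top R=I-\gamma^2W^\top W$. In the $(\xi,g)$-space define
$$D_1=\{\xi=(h,\gamma Wh,Rh)\text{ for some }h\},\qquad D_2=\{\xi_1+\dots+\xi_d\le g\},$$
$$D_3=\{\xi=(0,h,0)\text{ for some }h\ge0\},\qquad D_4=\{\xi=(h,h,0)\text{ for some }h\}.$$
For $h\ge0$, projection onto $D_1$ sends $\xi=(h,0,0)$ to $\frac12(h,\gamma Wh,Rh)$. Consequently
$$P_{D_4}P_{D_3}P_{D_2}P_{D_1}\bigl((h,0,0),0\bigr)=\Bigl(\frac\gamma4\bigl(\varphi(h),\varphi(h),0\bigr),\ \frac{\|h\|_1}{2(d+1)}\Bigr).\tag{4}$$
Write $D_j=\{\langle\nu,\cdot\rangle\le0\text{ for }\nu\in\mathcal N_j\}$. By Gram–Schmidt, we may take the vectors of $\mathcal N_j$ rational, of maximum norm $1$, and pairwise orthogonal or opposite.

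**The polytope.** The set $\Omega$ is defined by $c\in\Pi$ and
$$-\theta^2\psi_0(c)\le\xi_k\le\theta_1\mathbf 1_{\{k\le d\}}+\theta^2\psi_0(c)\qquad(1\le k\le6d),\tag{5}$$
$$\langle\nu,(\xi,g)\rangle\le\theta\psi_j(c)\qquad(\nu\in\mathcal N_j,\ 1\le j\le4),\tag{6}$$
$$0\le g\le\eta\psi_0(c),\tag{7}$$
$$\theta_2\psi_0(c)\le\tau\le\theta\psi_0(c),\qquad\tau-a\le\kappa\theta,\qquad0\le a\le a^*.\tag{8}$$
Its slice $Q(c)$ over $c\in\Pi$ is the product of a $(\xi,g)$-set containing $0$ and a nonempty $(\tau,a)$-set. By (5), $\|\xi\|_1\le4\beta^2\theta<\kappa\theta$. Hence, for $c\notin\Pi_j$, the $j$th group in (6) follows strictly from (5) and (7).

A *run* is a sequence in $\Omega$ satisfying
$$(c_{n+1},v_{n+1})=P_\Omega\bigl(c_n+\lambda_n((1+\mathrm i\omega)c_n+\delta_n),\ \rho_nv_n\bigr),\tag{9}$$
where the parameters are arbitrary subject to
$$0<\lambda_n\le\beta^2,\qquad\textstyle\sum\lambda_n=\infty,\qquad|\delta_n|\le\beta^2,\qquad1+\lambda_n/2\le\rho_n\le1+2\lambda_n.$$
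The *duration* of a stretch of a run is the sum of its $\lambda_n$, and its *gain* is the product of its $\rho_n$. A stretch of duration at most $2/\beta$ has gain at most $\Lambda$. A run or stretch is *quiet* if $a_n=0$ throughout.

We have $v_{n+1}=P_{Q(c_{n+1})}(\rho_nv_n)$. Raising $a$ up to $a^*$ preserves feasibility, so
$$a_{n+1}\ge\min\{\rho_na_n,a^*\}.\tag{10}$$
Let $a_n=0$, and let $\tau'$ be the point of $[\theta_2\psi_0(c_{n+1}),\theta\psi_0(c_{n+1})]$ nearest to $\rho_n\tau_n$. Then
$$(\tau_{n+1},a_{n+1})=(\tau',0)\ \text{ if }\tau'\le\kappa\theta,\qquad a_{n+1}>0\ \text{ otherwise}.\tag{11}$$
Indeed, in the second case $a_{n+1}=0$ would give $\tau_{n+1}<\tau'\le\rho_n\tau_n$. Then $(\tau_{n+1}+t,t)$ would be a closer feasible point for small $t>0$.

**Lemma 4.2** *On a quiet stretch of a run the following hold.*

*(a) $c_{n+1}=P_\Pi\bigl(c_n+\lambda_n(1+\mathrm i/2)c_n+O(\eta\lambda_n)\bigr)$.*

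*(b) If $c_n\in\partial\Pi$, then $c_{n+1}\in\partial\Pi$. If $|c_n|\ge1/2$ and $c_{n+1}\notin\partial\Pi$, then $|c_{n+1}|\ge|c_n|+\lambda_n/4$.*

*(c) If $c_n\in\partial\Pi$ and $c_{n+1}\notin Z'$, then $\arg(c_{n+1}/c_n)\ge\lambda_n/6$.*

**Proof** (a) We first show that $Q$ is $O(\eta)$-Lipschitz in the Hausdorff distance. Let $v\in Q(c)$, $c'\in\Pi$ and $\Delta=|c-c'|$. Clipping $\tau$ to its new interval moves it by at most $\theta\Delta$ and restores (8). If $c'\notin\Pi_1\cup\dots\cup\Pi_4$, it remains to clip $\xi$ and $g$ to (5) and (7). This moves them by $O(\eta\Delta)$.

If $c'\in\Pi_j$ with $j\ge1$, then $\psi_0(c')>\kappa$, and we make three moves.

1. Project $(\xi,g)$ onto the $j$th group in (6). This moves it by at most $\theta\sqrt{6d}\,\Delta$ and keeps $g\ge0$.
2. Divide $\xi$ by $1+2\sqrt{6d}\,\Delta/(\kappa\theta)$. This restores (5) and moves $\xi$ by at most $8\beta^2\Delta/\kappa$.
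3. Replace $g$ by $\min\{g,\eta\psi_0(c')\}$. This moves it by $O(\eta\Delta)$.

The second move preserves the $j$th group in (6) because $g\ge0$. The third preserves it because $\eta\kappa>\|\xi\|_1$. This proves the Lipschitz bound.

Let $(\tilde c,\tilde v)$ be the argument of $P_\Omega$ in (9), which is within $O(\lambda_n)$ of $z_n$. Put $H(c)=\operatorname{dist}(\tilde v,Q(c))$. The point $c_{n+1}$ minimizes $|c-\tilde c|^2+H(c)^2$ on $\Pi$. Here $H$ is $O(\eta)$-Lipschitz and $H(c_{n+1})=O(\lambda_n)$. Therefore $\tilde c-c_{n+1}$ is within $O(\eta\lambda_n)$ of $N_\Pi(c_{n+1})$, which gives (a).

(b) If $c_n=(1-\mathrm i\sigma)e$ lies on an edge, then $\langle(1+\mathrm i/2)c_n,e\rangle\ge3/4$. So the argument of $P_\Pi$ in (a) lies outside $\Pi$. The second assertion is immediate from (a).

(c) By (a) and (3), there are $t\ge0$ and $\sigma\in[-1/2,1/4]$ with
$$(c_{n+1}-c_n)/c_{n+1}=\lambda_n(1+\mathrm i/2)-t(1+\mathrm i\sigma)+O(\eta\lambda_n).$$
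The normal vector $t(1+\mathrm i\sigma)c_{n+1}$ has nonnegative inner product with $c_{n+1}-c_n$. Hence $t\le(9/8+O(\eta))\lambda_n$. The imaginary part of the displayed expression is thus at least $(7/32-O(\eta))\lambda_n$, and (c) follows. □

The steps of the clock have length $O(\beta^2)$. So once it is on $\partial\Pi$, it moves counterclockwise and lands on every edge it passes. It can be delayed only in $Z$, which it enters near $c^*$ and can leave only past the endpoint $1$. The rest of a turn has duration at most $12\pi+1$.

Call the last index of a stay in $\Pi_0$ a *checkpoint* if the clock visited $E_0$ during that stay. On $E_0$, the constraints force $g=\tau=0$ and $\xi\in[0,\theta_1]^d\times\{0\}\times\{0\}$. Within $\Pi_0$, the vector $(\xi,g)$ is only multiplied by $\rho_n$ and clipped to a box. At a checkpoint we therefore have
$$\xi=(h,0,0),\qquad g=0,\qquad h\ge0,\qquad\|h\|_\infty\le\Lambda\theta_1.$$
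We call $h$ the *content* of the checkpoint.

**Lemma 4.3** *Consider a checkpoint of a quiet run, with content $h$.*

*(a) If $h=0$, the clock enters $Z$ and stays there forever.*

*(b) If $h\ne0$, there is a next checkpoint. Its content is $t\varphi(h)/\|h\|_1$ for some $t\ge\gamma g^*$, and the gain between the two checkpoints is at most $8d\Lambda g^*/\|h\|_1$.*

*For an arbitrary run, the formula for the content and the bound on the gain hold for as long as the run remains quiet.*

**Proof** Let $G_n$ be the gain since the checkpoint. We follow the turn in three stages. Each step of the argument uses quietness only up to the index under consideration.

*From the checkpoint to $Z$.* Here $\|(\xi_n,g_n)\|\le\Lambda\|h\|<\kappa\theta^2$, so (5) and the upper bound in (7) are slack. Outside the caps, $(\xi,g)$ is only multiplied by $\rho_n$. In $\Pi_j$, it is multiplied by $\rho_n$ and projected onto the $j$th group in (6). This keeps $g\ge0$.

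By orthogonality, that projection acts separately on the components $\langle\nu,(\xi,g)\rangle$, $\nu\in\mathcal N_j$. The constraint for $\nu$ does not affect a nonpositive component. It keeps a positive component nonnegative, and makes it zero when the clock is on $E_j$. So the passage through $\Pi_j$ applies exactly $P_{D_j}$, up to the gain. By (4), on arrival in $Z$,
$$\xi_n=\frac{\gamma G_n}4\bigl(\varphi(h),\varphi(h),0\bigr),\qquad g_n=\frac{G_n\|h\|_1}{2(d+1)},\tag{12}$$
and $g_n<g^*$.

*Waiting.* On $Z$ put $s=\operatorname{Im}c+1/2$. Consider a step within $Z$ that ends with $\|\xi_{n+1}\|_\infty\le\theta_1$. Then (5), (6) and the bound $\tau\le\theta\psi_0$ are slack. If the lower bound on $\tau$ is active, its multiplier is $\tau_{n+1}-\rho_n\tau_n=O(\lambda_n)$, so its effect on the clock is $O(\beta^2\lambda_n)$. The optimality conditions for (9) give
$$s_{n+1}=s_n+\lambda_n\bigl(s_n-\beta+O(\beta^2)\bigr)+\eta\chi\alpha_n+\alpha_n',\qquad g_{n+1}\ge\rho_ng_n-\alpha_n.\tag{13}$$
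Here $\alpha_n\ge0$ is the multiplier of $g\le\eta\psi_0$. The term $\alpha_n'\ge0$ comes from the edge preceding $Z$, and vanishes unless $s_{n+1}=0$.

As long as $g_n<g^*$, we have $\rho_ng_n<2g^*<\eta\kappa$. So $\alpha_n=0$ and (12) persists, with $\|\xi_{n+1}\|_\infty\le2g^*\gamma dB\le\theta_1/\Lambda$. The clock enters $Z$ with $s=O(\beta^2)$, and (13) keeps it in $\{s\le\beta/2\}$ during this time. If $h=0$, this lasts forever, which proves (a).

*Release.* If $h\ne0$, there is a first index $m$ with $g_m\ge g^*$. By (12),
$$2(d+1)g^*/\|h\|_1\le G_m\le8dg^*/\|h\|_1.\tag{14}$$
For a further duration $2/\beta$ we still have $\|\xi\|_\infty\le\theta_1$. Put $V=s+\eta\chi g$. While the clock remains in $Z$ during that time, (13) gives
$$V_{n+1}\ge V_n+\lambda_n(V_n/2-2\beta).$$
Since $V_m\ge\chi\kappa\eta^2/3\ge6\beta$, each step increases $V$ by at least $\beta\lambda_n$. As $V\le1$ on $Z$, the clock leaves $Z$ within duration $1/\beta+1$. It therefore reaches the next checkpoint within duration $2/\beta$ after $m$.

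The formula for $\xi_n$ in (12) holds until the clock enters $\Pi_0$. There (5) erases the second block and does not clip the first. Now (b) follows from (14). □

For $x\in U$, put $z_x=\bigl(e_0,(\gamma h_x,0,0),0,0,0\bigr)\in\Omega$.

**Theorem 4.1** *(a) If the machine is mortal, no run is quiet.*

*(b) If the $f$-orbit of $x\in U$ stays in $U$, every run from $z_x$ is quiet. Otherwise no run from $z_x$ is quiet.*

**Proof** A quiet run visits $\Pi_0$ infinitely often. Otherwise (11) would give $\tau_{n+1}\ge\rho_n\tau_n>0$ for all large $n$, and $\tau_n$ would be unbounded. Since $|c|\ge1/2$ on $\Pi_0$, Lemma 4.2 shows that the clock reaches $\partial\Pi$ and makes infinitely many turns. By Lemma 4.3, the contents of its checkpoints are nonzero and form an orbit of $\varphi$ up to positive factors. Lemma 4.1 now gives (a).

For a run from $z_x$ we have $\Lambda\gamma\|h_x\|_\infty\le\theta_1$. So no clipping occurs before the first checkpoint, whose content is $th_x$ with $t\ge\gamma$. The preceding argument then gives the second assertion of (b).

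Suppose finally that the orbit of $x$ stays in $U$, and that a run from $z_x$ is quiet up to index $n$. By Lemmas 4.1 and 4.3, every content so far has $\ell_1$-norm at least $\gamma g^*/B$. Hence the gain since the last visit to $E_0$ is at most $8d\Lambda^2B/\gamma$. At that visit $\tau=0$, and (11) gives $\tau_{k+1}\le\max\{\rho_k\tau_k,3\theta_2\}$. Therefore
$$\tau_n\le24\theta_2d\Lambda^2B/\gamma=\kappa\theta/2.$$
By (11), $a_{n+1}=0$. □

## 5 Undecidability of finite convergence

A run expands, whereas methods for monotone VIs do not. We obtain the expansion by measuring the iterates against a coordinate that decays.

Let $\mu>0$ be a rational number that is sufficiently small in terms of $\eta$. Put $a^*=\mu^{-3}$ and $\varepsilon=\mu^5$. Write $x=(w,p,q)$, where $w,p\in\mathbb R$ and $q=(\zeta,q')\in\mathbb C\times\mathbb R^{6d+3}$. Define
$$C=\{(w,p,\mu^4pz):\ w\in\mathbb R,\ p\ge0,\ z\in\Omega\},\qquad F(x)=\bigl(p,\ (2+\mu^3)p-w,\ -\mathrm i\omega\zeta,\ 0\bigr).\tag{15}$$
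The set $C$ is a rational polyhedral cone. The operator $F$ is a fixed rational $4\times4$ matrix padded with zeros. It is $3$-Lipschitz, and it is monotone because $\langle F(x),x\rangle=(2+\mu^3)p^2$.

A solution of a VI on a cone satisfies $\langle F(x),x\rangle=0$. It follows that
$$C^*=\{(w,0,0):w\le0\}.$$
At a solution with $w<0$, inequality (1) holds with $\alpha=|w|/2$. At the origin it fails for every $\alpha>0$.

Call a sequence in $C$ *admissible* if
$$x_{n+1}=P_C(x_n-\lambda_nF(u_n)),\qquad\|u_n-x_n\|\le\varepsilon\|x_n\|,\qquad0<\lambda_n\le\varepsilon,\qquad\textstyle\sum\lambda_n=\infty.\tag{16}$$
No rule for choosing $u_n$ and $\lambda_n$ is assumed. When $p_n>0$, put $z_n=q_n/(\mu^4p_n)\in\Omega$.

**Lemma 5.1** *Let $\{x_n\}$ be admissible.*

*(a) If $\{x_n\}$ does not converge finitely, then $p_n>0$ for $n\ge1$, and a tail of $\{z_n\}$ is a quiet run. If also $w_0=p_0>0$, the whole sequence $\{z_n\}$ is a quiet run.*

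*(b) If $w_0=p_0>0$ and every run from $z_0$ is quiet, then no $x_n$ is a solution.*

**Proof** The constants in $O(\cdot)$ are now absolute. We drop the index $n$ and mark the next iterate by $+$. If $x=0$, then $x^+=0$. Otherwise write $(w,p)=r(\cos\vartheta,\sin\vartheta)$ with $r>0$ and $\vartheta\in[0,\pi]$. Since $\mu^4\|z\|\le2\mu$ on $\Omega$, we have $\|x\|\le2r$.

The normal vector $\nu=x-\lambda F(u)-x^+=(0,\nu_p,\nu_q)$ has norm $O(\lambda r)$ and is orthogonal to $x^+$. If $p^+>0$, it follows that
$$w^+=w-\lambda p+O(\varepsilon\lambda r),\qquad p^+=p+\lambda\bigl(w-(2+\mu^3)p+b\bigr)+O(\varepsilon\lambda r),\tag{17}$$
where $\lambda b=\mu^4\langle\nu_q,z^+\rangle$. In general $b=O(\mu r)$, and $b=O(\mu^4r)$ if $a^+=0$. From (17),
$$\vartheta^+-\vartheta=\lambda\Bigl(2\sin^2\bigl(\vartheta-\tfrac\pi4\bigr)-\mu^3\sin\vartheta\cos\vartheta+\frac br\cos\vartheta+O(\mu^5)\Bigr).\tag{18}$$

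If $p^+=0$, pair $\nu$ with $(0,1,\mu^4z)\in C$, where $z\in\Omega$ and $q=\mu^4pz$. This gives $p/2+\lambda w\le O(\mu\lambda r)$. Hence $p=O(\lambda r)$ and $w\le-r/2$, so $x^+\in C^*$. Conversely, (17) shows that
$$p<-\lambda w/2\quad\Longrightarrow\quad p^+=0.\tag{19}$$
In particular, a sequence that reaches $C^*$ stays there.

Let $J=\{\vartheta:|\vartheta-\pi/4|\le\mu^{1/4}\}$, and let $J'$ be its middle half. If $\vartheta\in J$, then $p^+>0$ and
$$\rho:=p/p^+=1+\lambda\bigl(1+O(\mu^{1/4})\bigr).$$
Projecting onto the slice of $C$ at height $p^+$ and rescaling gives
$$z^+=P_\Omega\bigl(\rho\,(c+\mathrm i\lambda\omega c+O(\mu\lambda)),\ \rho v\bigr).$$
There is no error in $v$, because the corresponding components of $F$ vanish identically. For small $\mu$, this is a step of a run.

(a) By the above, $p_n>0$ for $n\ge1$. Outside $J'$, (18) gives $\vartheta^+-\vartheta\ge\mu\lambda$. Since $\vartheta_n\le\pi$, the angle is never above $J'$, and it cannot remain below $J'$. Its steps are $O(\varepsilon)$, so it eventually stays in $J$. It does so from the start if $w_0=p_0$. From that index on, $\{z_n\}$ is a run.

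Suppose that this run is not quiet. By (10), $a_n=a^*$ for all large $n$. The $a$-component of $\nu_q$ then equals $\mu(p-p^+)$, and so
$$\lambda b=\mu^2(p-p^+)+O(\mu^4\lambda r)\ge\mu^2\lambda r/2.$$
Now (18) gives $\vartheta^+-\vartheta\ge\mu^2\lambda/4$ for all large $n$, which is impossible.

(b) We show by induction that $\pi/4-\mu^{1/4}\le\vartheta_n\le\pi/4+\mu^2$. Assume this up to index $n$. Then $z_0,\dots,z_{n+1}$ can be extended to a run, so $a_{n+1}=0$ and $b=O(\mu^4r)$. By (18), the angle decreases if $|\vartheta_n-\pi/4|\le\mu^2$ and increases if it is below $J'$. Its step is $O(\mu^5)$, so the bounds persist. Thus $p_n>0$ for all $n$. □

**Theorem 5.1** *There are $\varepsilon>0$ and a monotone rational $4\times4$ matrix $A$ with the following property. From a Turing machine one can compute a rational polyhedral cone $C$ such that, for $F=A\oplus0$, the solution set is a ray and:*

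*(a) if the machine is mortal, every admissible sequence (16) converges finitely;*

*(b) if it is not mortal, there is $x_0\in C$ from which no admissible sequence reaches $C^*$;*

*(c) from an input word one can compute a rational $x_0\in C$ such that every admissible sequence from $x_0$ converges finitely if the machine halts on the word, and none reaches $C^*$ otherwise.*

**Proof** Use (15). The polygon and the constants $\kappa,\eta,\Lambda,\mu$ are fixed rational data, so $C$ is computable from the machine. Part (a) follows from Lemma 5.1(a) and Theorem 4.1(a). For (b) and (c), take the point $x\in U$ supplied by Theorem 2.2(b) and put $x_0=(1,1,\mu^4z_x)$. Then apply Theorem 4.1(b) and Lemma 5.1. □

## 6 Extragradient, Forward–Backward–Forward and Popov's methods

Besides (2), we consider the following methods, each started from $x_0\in C$.

- The FBF method: $y_n=P_C(x_n-\lambda F(x_n))$ and $x_{n+1}=y_n-\lambda(F(y_n)-F(x_n))$. As in Trinh et al. (2022), its finite convergence refers to the feasible sequence $\{y_n\}$.
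- Popov's method, with $y_0=x_0$: $x_{n+1}=P_C(x_n-\lambda F(y_n))$ and $y_{n+1}=P_C(x_{n+1}-\lambda F(y_n))$.
- The projection method: $x_{n+1}=P_C(x_n-\lambda F(x_n))$.
- The proximal point method: $x_{n+1}=P_C(x_n-\lambda F(x_{n+1}))$.

**Lemma 6.1** *For the problem (15) and $0<\lambda\le\varepsilon/36$, the FBF sequence $x_0,y_0,y_1,\dots$ is admissible. So is the sequence $\{x_n\}$ of each of the other four methods.*

**Proof** Any admissible step satisfies
$$\|u\|\le2\|x\|,\qquad\|x^+-x\|\le6\lambda\|x\|,\qquad\|x\|\le2\|x^+\|.\tag{20}$$
For the projection method take $u_n=x_n$. For (2) take $u_n=y_n$, noting that $\|y_n-x_n\|\le3\lambda\|x_n\|$. For the proximal point method take $u_n=x_{n+1}$, noting that $\|x_{n+1}-x_n\|\le3\lambda\|x_{n+1}\|$.

For Popov's method take $u_n=y_n$. By induction and (20),
$$\|y_{n+1}-x_{n+1}\|\le3\lambda\|y_n\|\le12\lambda\|x_{n+1}\|.$$

For FBF, the step from $x_0$ to $y_0$ is admissible and $\|x_0-y_0\|\le6\lambda\|y_0\|$. By linearity,
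$$y_{n+1}=P_C(y_n-\lambda F(u_n)),\qquad u_n=y_n+x_{n+1}-x_n.$$
Assume that $\|x_n-y_n\|\le\frac\varepsilon2\|y_n\|$. Since $\|x_{n+1}-y_n\|\le3\lambda\|x_n-y_n\|$, we get $\|u_n-y_n\|\le\varepsilon\|y_n\|$. Then (20) gives
$$\|x_{n+1}-y_{n+1}\|\le9\lambda\|y_n\|\le18\lambda\|y_{n+1}\|\le\tfrac\varepsilon2\|y_{n+1}\|,$$
which completes the induction. □

**Theorem 6.1** *Let $F=A\oplus0$, let $0<\lambda\le\varepsilon/36$, and fix one of the five methods.*

*(a) No algorithm decides, given a rational polyhedral cone $C$, whether the method converges finitely from every $x_0\in C$.*

*(b) There is one such cone, independent of the method and of $\lambda$, for which no algorithm decides whether the method converges finitely from a given rational $x_0\in C$.*

*(c) Consider (2) with rational $\lambda$. For a cone (15) on which it always converges finitely, some number $k(C)$ of iterations suffices for all starting points. No computable function of $C$ bounds $k(C)$ on these cones.*

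**Proof** Part (a) follows from Theorems 2.2(a) and 5.1 and Lemma 6.1. For (b), apply Theorem 5.1(c) to a universal machine.

For (c), let $S$ be the map $x_n\mapsto x_{n+1}$, which is continuous and positively homogeneous. The relatively open set $\mathcal O=\{x\in C:p<-\lambda w/2\}$ contains $C^*\setminus\{0\}$, and $S(\mathcal O)\subset C^*$ by (19). By (20), nonzero points have nonzero iterates. Hence the open sets $S^{-k}(\mathcal O)$ cover the unit vectors of $C$. Compactness and homogeneity give $k(C)<\infty$.

For given $k$, the inclusion $S^k(C)\subset C^*$ is a first-order statement over the reals with rational coefficients, so it is decidable (Tarski 1951). A computable bound on $k(C)$ would therefore decide mortality. □

**Remark 6.1** For affine operators on polyhedra, (1) is a first-order condition on the data. By Theorem 6.1(a) and Tarski's theorem, no effectively given first-order condition characterizes finite convergence on all such problems.

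## 7 Illustration

The following planar example shows the mechanism of Sect. 5 in its simplest form.

**Example 7.1** Let $C=\mathbb R\times\mathbb R_+$ and $F_t(w,p)=(p,tp-w)$ with $t\ge0$. For every $t$, the solution set is $\{(w,0):w\le0\}$, and it is not weakly sharp. The restriction of $F_t$ to it does not depend on $t$.

Let $t=0$ and $0<\lambda<1$, and write $x=w+\mathrm ip$. If $p+\lambda w<0$, one extragradient step gives the solution $(w,0)$. Otherwise
$$x^+=P_C\bigl((1-\lambda^2+\mathrm i\lambda)x\bigr).$$
The multiplication increases the argument by an angle in $[\arctan\lambda,\pi/2)$. Once the argument reaches or passes $\pi$, the projection gives a solution. So the method needs at most $\lceil\pi/\arctan\lambda\rceil$ iterations from any starting point. For $\lambda=1/2$, this is seven iterations.

Now let $t=2$, $0<\lambda<1/3$ and $x_0=(1,1)$. Then $x_n=(1-\lambda+\lambda^2)^n(1,1)$, which is never a solution.

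Thus finite convergence is not determined by $C$, $C^*$ and the values of $F$ on $C^*$, which are the only data that enter (1). The operator in (15) has damping just above $2$. When the alarm goes off, its constraint supplies the small extra push that carries the iterates past the ray $w=p$ and on to the solution set.
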